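# Sharp Tail Bounds for the Running Time of Dependency-Guided Named Entity Recognition

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependency-guided named entity recognition restricts a semi-Markov model to the spans whose endpoints are joined by an increasing path in the dependency tree. Jie, Muis and Lu (2017) proved that a uniformly random tree on $n$ words has at most $en$ such spans on average, which gives linear average-case running time. We strengthen this to a bound that holds with overwhelming probability, and we find the exact exponent. The probability of having at least $(e+\delta)n$ spans is $\exp(-(c+o(1))\sqrt{\delta n})$, where $c=-2\log(1-e^{-1/2})$. More generally, we determine the logarithmic upper tail for every excess $t$ with $\sqrt n\ll t\ll n^2$, including the transition at $t\asymp n^{2/3}$. As a consequence, the linear average holds for every distribution whose density with respect to the uniform one is at most $e^{O(\sqrt n)}$, and this range is optimal.

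## Introduction

Named entity recognition (NER) with semi-Markov conditional random fields (Sarawagi and Cohen 2004) scores every candidate span of a sentence. The dependency-guided model (DGM) of Jie, Muis and Lu (2017) scores only the *valid spans* determined by the dependency tree. With label set $T$ and $S$ valid spans, its running time is proportional to $S|T|^2$. Their main theorem gives average-case time $O(n|T|^2)$, by showing that a uniformly random tree satisfies

$$\mu:=\mathbb E S=n(1+1/n)^{n-1}\le en .$$

An average says little about an individual sentence. From this identity, Markov's inequality bounds the probability of $S\ge(e+\delta)n$ only by a constant. Moreover, a small part of a tree can be expensive. One word with $\sqrt n$ neighbours on each side already creates $n$ valid spans.

Two questions arise: 1) how likely is DGM to exceed its average running time by a given amount, and 2) how far from uniform can the trees be before the linear average fails? Our contributions are the following.

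- We determine the upper tail of $S$ (Theorem 1). For $\sqrt n\ll t\ll n^2$,
$$-\log\mathbb P(S\ge\mu+t)\sim I_n(t):=\min_{0\le s\le t}\Big\{\frac{(t-s)^2}{2en}+c\sqrt s\Big\},\qquad c=-2\log(1-e^{-1/2})\approx1.8655 .$$
- We extend the average-case theorem to all distributions with density at most $e^{O(\sqrt n)}$, and show that no larger density bound suffices (Theorem 2).
- We compute the variance of $S$ exactly and prove a central limit theorem. We also show that the average over projective trees is $(4+o(1))n$ (Theorem 3).

## Related Work

The closest result is the theorem of Jie, Muis and Lu (2017). It concerns only the mean, and their evidence for mostly projective trees is empirical. We know of no earlier work on the variance or the tails of $S$.

Hu, Li and Feng (2019) obtained geometric limit laws for the increasing paths that leave the root of a random labelled tree. Chyzak et al. (2008) and Isaev, Southwell and Zhukovskii (2022) proved central limit theorems for pattern counts in such trees. The latter compute moments from the forest formula that we also use. These results describe typical behaviour, and their patterns do not involve the order of the labels.

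The form of $I_n$ is familiar from sums of independent variables with stretched-exponential tails (Nagaev 1969; Brosset et al. 2022). Our count is not such a sum. We must identify the cheapest local structure and separate it from the rest of the tree. Separating a planted structure is a standard strategy for upper tails; see Harel, Mousset and Samotij (2022). The induction in Lemma 3 is the classical one for polymer models (Gruber and Kunz 1971; Dobrushin 1996), and Lemma 4 adapts the usual exponential tilting argument.

## Background

### Valid Spans

Words are identified with their positions in $[n]=\{1,\dots,n\}$. The tree $\tau$ is uniform among the $n^{n-2}$ undirected trees on $[n]$. A *chain* is a nonempty set of positions, viewed as the path that visits them in increasing order.

**Definition 1** A pair $u\le v$ is a *valid span* if $\tau$ contains a chain from $u$ to $v$.

This is the notion used by DGM with no limit on span length. Paths in a tree are unique, so $S$ is the number of chains in $\tau$. For $W\subseteq[n]$, let $S_W$ count the chains in the induced forest $\tau[W]$, and put $\mu_W=\mathbb ES_W$.

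Logarithms are natural and $n\to\infty$. When a statement assumes that a set has size $o(n)$ or $n-o(n)$, its error terms are uniform once that bound is fixed.

### Uniform Spanning Trees

Besides the matrix-tree theorem, we use two known facts.

**Forest formula** (Moon 1970). If $F$ is a forest on a subset of $[n]$, then

$$\mathbb P(F\subseteq\tau)=\prod_{C\text{ component of }F}|C|\,n^{1-|C|}.\tag{1}$$

By inclusion–exclusion, the subgraphs that $\tau$ induces on disjoint vertex sets are independent.

**Negative association** (Feder and Mihail 1992; Lyons 2003). In a uniform spanning tree of a connected multigraph, increasing events that depend on disjoint edge sets are nonpositively correlated. In particular, the tree avoids an edge set $N$ with probability at most $\prod_{f\in N}(1-\mathbb P(f\text{ is present}))$. Both statements apply to $\tau$ conditioned on $F\subseteq\tau$, by contracting $F$.

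## Our Analysis

We first study Gaussian fluctuations, then the parts of the tree that create many spans, and finally combine the two.

### Gaussian Fluctuations

**Lemma 1** *If $|W|=m$, then*

$$\mu_W=m(1+1/n)^{m-1},\qquad \mathbb E[S_W(S_W-1)]=m(m-1)(1+4/n)(1+2/n)^{m-2}.$$

*Hence $0\le\mu-\mu_W\le6(n-m)$ and $\operatorname{Var}S=en+O(1)$. If $m=n-o(n)$, then $\operatorname{Var}S_W=(e+o(1))n$.*

**Proof** By (1), $\mu_W=\sum_j\binom mj jn^{1-j}$. This is the stated expression, and its derivative in $m$ lies in $[0,2e]$.

Consider ordered pairs of chains that together cover a given $j$-set. By (1), disjoint pairs have total probability

$$\sum_i\binom ji i(j-i)n^{2-j}=j(j-1)2^{j-2}n^{2-j}.$$

Two intersecting chains form a tree exactly when their common vertices form an interval of the ordered $j$-set. There are $\sum_{i=1}^j(j-i+1)2^{j-i}=(j-1)2^j+1$ such pairs, each of probability $jn^{1-j}$. Multiplying both contributions by $\binom mj$ and summing over $j$ gives the second formula.

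For $m\ge n/2$, expanding logarithms gives

$$\log\frac{\mathbb E[S_W(S_W-1)]}{\mu_W^2}=-\frac{(n-m)^2}{mn^2}+O(n^{-2}),$$

and the variance estimates follow. ∎

**Lemma 2** *Mark $m$ vertices of a tree and let $\ell\ge1$. One can delete at most $m/\ell$ vertices so that every remaining component has fewer than $\ell$ marked vertices.*

**Proof** Root the tree. Repeatedly delete a deepest vertex whose remaining subtree has at least $\ell$ marked vertices, and set that subtree aside. ∎

Rare trees dominate $\mathbb Ee^{\lambda S}$ at the values of $\lambda$ we need, so we truncate this expectation. Put $M=\lceil\log^2n\rceil$. For a set $\Gamma$ of chains, let $V(\Gamma)$ be the set of vertices covered. The *load* of $\Gamma$ is the largest number of its members through one vertex. Given $W$ and $d$, define

$$\Psi_\lambda=\sum_\Gamma(e^\lambda-1)^{|\Gamma|}\,\mathbf 1\{\textstyle\bigcup\Gamma\subseteq\tau\},\qquad Z_W(\lambda,\xi)=\displaystyle\sum_\Gamma(e^\lambda-1)^{|\Gamma|}\xi^{|V(\Gamma)|}\,\mathbb P(\textstyle\bigcup\Gamma\subseteq\tau).$$

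Both sums run over sets of chains in $W$ with load at most $d$. Thus $\mathbb E\Psi_\lambda=Z_W(\lambda,1)$. If each vertex lies on at most $d$ chains of $\tau[W]$, then $\Psi_\lambda=e^{\lambda S_W}$.

**Lemma 3** *Uniformly for $2\le d\le M^2$, $|W|=n-o(n)$, $0\le\lambda\le n^{-1/4}$ and $1\le\xi\le2$,*

$$\log Z_W(\lambda,\xi)=\lambda\mu_W+(1+o(1))\,en\lambda^2/2+o(n(\xi-1)).$$

*Also, for fixed $r$, the $r$-th cumulant of $S$ is $O(n\log^rn)$.*

**Proof** Put $b=d\log n$. We first find an absolute constant $\varepsilon>0$ such that, for every vertex $v$ and all complex $|\lambda|\le\lambda_0:=\varepsilon/b$,

$$\sum_\Gamma|e^\lambda-1|^{|\Gamma|}\,6^{|V(\Gamma)|}\,\mathbb P(\textstyle\bigcup\Gamma\subseteq\tau)\le\frac12.\tag{2}$$

Here $\Gamma$ has load at most $d$, and its union $H$ is a tree containing $v$. Fix $r=|\Gamma|$ and $m=|V(H)|$.

*Counting $\Gamma$ for a given $H$.* By Lemma 2, some set $Y$ of at most $m/b$ vertices splits $H$ into components with fewer than $b$ vertices. At most $d|Y|\le m/\log n$ members of $\Gamma$ meet $Y$. They can be chosen in at most $(n^2)^{m/\log n}=e^{2m}$ ways. At most $bm$ chains of $H$ avoid $Y$, so the other members can be chosen in at most $\sum_{j\le r}\binom{bm}j\le b^re^m$ ways. Thus there are at most $e^{3m}b^r$ choices.

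*Counting $H$.* Start from $v$ and add the chains in an order that keeps the union connected. Each chain meets the current tree in a subpath, so it adds at most two pendant monotone paths. Hence $H$ is built from at most $2r$ such paths, with $\ell_1,\ell_2,\dots$ new vertices, where $\sum\ell_i=m-1$.

There are at most $8^{m-1}$ unlabelled patterns for this construction. Indeed, a pattern is described by a plane tree, with any child that continues a path placed first, and one bit per edge recording whether it starts a path. Given the pattern, the sets of new vertices determine $H$, by monotonicity. For any $R\ge1$, these sets can be chosen in at most

$$\prod_i n^{\ell_i}/\ell_i!\le n^{m-1}R^{1-m}e^{2rR}$$

ways, since $R^\ell/\ell!\le e^R$.

Each $H$ has probability $mn^{1-m}$. Taking $R=96e^3$ and summing over $m$, the terms of (2) with $|\Gamma|=r$ total at most $R\,(|e^\lambda-1|\,b\,e^{2R})^r$. This proves (2) for small $\varepsilon$.

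*Analyticity.* Let $|\lambda|\le\lambda_0$ and $|\xi|\le3$. By (1), the summand $w(\Gamma)$ of $Z_W$ factors over the components of $\bigcup\Gamma$. For $v\in W$ we therefore have

$$Z_W=Z_{W\setminus\{v\}}+\sum_{\Gamma\text{ connected},\ v\in V(\Gamma)\subseteq W}w(\Gamma)\,Z_{W\setminus V(\Gamma)}.$$

We claim that $Z_W\ne0$ and $|Z_W/Z_{W\setminus\{v\}}-1|\le1/2$ for every $W$ and $v\in W$. If this holds for smaller sets, then $|Z_{W\setminus V(\Gamma)}/Z_{W\setminus\{v\}}|\le2^{|V(\Gamma)|}$, and (2) gives the claim for $W$.

Summing the logarithms of these ratios shows that $\log Z_W$ is analytic, has modulus at most $n$, and vanishes at $\lambda=0$. The Schwarz lemma gives $|\log Z_W|\le n|\lambda|/\lambda_0$. For $0\le\lambda\le n^{-1/4}$ and $1\le\xi\le2$, Cauchy's estimate then gives $|\partial_\xi\log Z_W|\le n\lambda/\lambda_0=o(n)$.

Finally, $Z_W(\lambda,1)$ and $\mathbb Ee^{\lambda S_W}$ agree through order $\lambda^d$, since any $d$ chains have load at most $d$. Hence

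$$\log Z_W(\lambda,1)=\lambda\mu_W+\tfrac12\lambda^2\operatorname{Var}S_W+O(n\lambda^3/\lambda_0^3).$$

As $\lambda/\lambda_0^3\to0$, Lemma 1 gives the first assertion. For the second, take $W=[n]$ and $d=\max(r,2)$, and apply Cauchy's estimate to the $r$-th derivative. ∎

By Lemmas 1 and 3, every fixed cumulant of $(S-\mu)/\sqrt{en}$ of order at least three tends to zero, and its variance tends to one. It therefore converges to a standard normal variable.

**Lemma 4** *If $|W|=n-o(n)$, $y/\sqrt n\to\infty$ and $y\le n^{0.7}$, then*

$$\mathbb P(S_W\ge\mu_W+y)\ge\exp\big(-(1+o(1))y^2/(2en)\big).$$

**Proof** Use $\Psi_\lambda$ with $d=2$, and write $\Psi'_\lambda$ for the version with $d=4$. Given $\tau$, keep each chain of $\tau[W]$ independently with probability $1-e^{-\lambda}$. Then $\Psi_\lambda e^{-\lambda S_W}$ is the probability that the sample has load at most $2$.

A sample with parameter $\lambda_1+\lambda_2$ is the union of independent samples with parameters $\lambda_1$ and $\lambda_2$. Load is monotone and subadditive. For $0\le\nu\le\lambda$ and integers $j\ge1$, it follows that

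$$\Psi_\lambda\le e^{(\lambda-\nu)S_W}\Psi_\nu,\qquad \Psi_\lambda^{1+1/j}\le\Psi_\lambda\Psi_{\lambda/j}\le\Psi'_{(1+1/j)\lambda}.\tag{3}$$

Fix $\eta\in(0,1)$ and $j$. Set $\nu=y/(en)$, $\lambda=(1+\eta)\nu$, $X=\Psi_\lambda e^{-\lambda\mu_W}$ and $A=\{S_W\ge\mu_W+y\}$. Lemma 3 and the first inequality in (3) give

$$\log\mathbb EX=en\nu^2\big(\tfrac12+\eta+\tfrac{\eta^2}2+o(1)\big),\qquad \log\mathbb E[X\mathbf 1_{A^c}]\le en\nu^2\big(\tfrac12+\eta+o(1)\big).$$

Since $n\nu^2\to\infty$, eventually $\mathbb E[X\mathbf 1_A]\ge\frac12\mathbb EX$. The second inequality in (3) gives

$$\log\mathbb EX^{1+1/j}\le(1+o(1))(1+1/j)^2en\lambda^2/2.$$

Hölder's inequality now yields $\log\mathbb P(A)\ge-(1+1/j+o(1))\,en\lambda^2/2$. Let $j\to\infty$ and $\eta\to0$. ∎

### Large In-trees and Out-trees

An *in-tree* is a tree in which every vertex except the largest has exactly one larger neighbour. That neighbour is its *parent*, and the largest vertex is the *root*. An *out-tree* is the mirror image.

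Let $\mathrm{In}(v)$ be the set of starting points of the chains of $\tau$ that end at $v$. Let $\mathrm{Out}(v)$ be the set of endpoints of the chains that start at $v$. These sets induce an in-tree and an out-tree with root $v$.

**Definition 2** A *configuration* $\sigma$ consists of vertex-disjoint in-trees and vertex-disjoint out-trees on subsets of $[n]$, called *blocks*. Each block has at least $M$ vertices, and the union $F$ of all blocks is a forest. An in-block may intersect an out-block. Let $k$ be the number of blocks, let $U^-$ and $U^+$ be the sets covered by the in-blocks and out-blocks, and put $U=U^-\cup U^+$.

The configuration *occurs* if $F\subseteq\tau$, no non-root vertex of an in-block has a smaller neighbour outside $U$, and no non-root vertex of an out-block has a larger neighbour outside $U$.

We assign a cost to each configuration. The function $-\log(1-e^{-\theta})=\sum_{j\ge1}e^{-j\theta}/j$ is decreasing and log-convex, and it equals $c/2$ at $\theta=1/2$. The tangent to its logarithm at $1/2$ gives a function $\beta(\theta)=\frac c2e^{-\kappa(\theta-1/2)}$, with $\kappa>0$, such that

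$$1-e^{-\theta}\le e^{-\beta(\theta)},\qquad \beta(\theta)\beta(\theta')\ge c^2/4\quad\text{if }\theta+\theta'\le1.\tag{4}$$

For a block $B$ with root $x$, put $\theta_B=(x-1)/n$ if $B$ is an in-block and $\theta_B=(n-x)/n$ otherwise. Define

$$K(\sigma)=\sum_B|B|\,\beta(\theta_B),\qquad p(\sigma)=n^{3k-|U|}\prod_{u\in U^-\setminus U^+}e^{-u/n}\prod_{w\in U^+\setminus U^-}e^{-(n+1-w)/n}.$$

Note that $K\ge\beta(1)|U|$ and $K\ge\beta(1)kM$. The empty configuration has $K=0$ and $p=1$.

Each tree has a canonical configuration $\sigma(\tau)$. Start with $U_0^-=\emptyset$ and scan $v=1,\dots,n$. If $\mathrm{In}(v)\setminus U^-_{v-1}$ has at least $M$ vertices, make it an in-block and add it to $U^-_{v-1}$ to obtain $U_v^-$. Otherwise put $U_v^-=U^-_{v-1}$. A separate scan from right to left produces the out-blocks.

Each $U_v^-$ is a union of sets $\mathrm{In}(x)$, so it contains all smaller neighbours of its members. Consequently each in-block is an in-tree, the same reasoning applies to out-blocks, and $\sigma(\tau)$ occurs. By construction,

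$$|\mathrm{In}(v)\setminus U_v^-|<M\quad\text{for every }v,\tag{5}$$

and the mirror statement holds for $\mathrm{Out}(v)$.

**Lemma 5** *For $\sigma(\tau)$ and $W=[n]\setminus U$, every vertex lies on at most $M^2$ chains of $\tau[W]$, and*

$$S\le S_W+(K/c)^2+5\sqrt M\,|U|^{3/2}.$$

**Proof** The first assertion follows from (5) and its mirror. For the second, assume $U\ne\emptyset$, so that $|U|\ge M$.

A chain that meets $U^-$ starts in $U^-$, and a chain that meets $U^+$ ends in $U^+$. So every chain not counted by $S_W$ has an endpoint in $U$. By (5) and its mirror, at most $2M|U|$ chains have exactly one endpoint in $U$.

For chains with both endpoints in $U$, apply Lemma 2 with $U$ marked and $\ell=\sqrt{M|U|}$. Call the deleted set $Y$. At most $\ell|U|$ of these chains avoid $Y$. Among those through a given $v\in Y$, all but at most $2M|U|$ start in an in-block with root at most $v$ and end in an out-block with root at least $v$, again by (5) and its mirror. All exceptions so far total at most

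$$2M|U|+\ell|U|+2M|U|^2/\ell\le5\sqrt M\,|U|^{3/2}.$$

Every other chain runs from an in-block $B$ to an out-block $B'$ with $\theta_B+\theta_{B'}\le1$. Let $K^-$ and $K^+$ be the contributions of the two kinds of blocks to $K$. By (4), the number of such chains is at most

$$\sum_{\theta_B+\theta_{B'}\le1}|B||B'|\le4K^-K^+/c^2\le(K/c)^2.\qquad∎$$

**Lemma 6** *Let $\sigma$ be a configuration with $|U|=o(n)$. Take $W=[n]\setminus U$, $d=M^2$ and $0\le\lambda\le n^{-1/4}$. Then*

$$\mathbb E\big[\mathbf 1\{\sigma\text{ occurs}\}\Psi_\lambda\big]\le p(\sigma)\exp\big(\lambda\mu_W+(1+o(1))en\lambda^2/2+o(|U|)\big).$$

**Proof** Fix a set $\Gamma$ of chains in $W$ whose union is a forest. Since $F$ has at most $k$ components, (1) gives

$$\mathbb P(F\cup\textstyle\bigcup\Gamma\subseteq\tau)\le n^{2k-|U|}\,\mathbb P(\bigcup\Gamma\subseteq\tau).$$

Condition on the event on the left. By (1), an edge from a component of $F$ of size $a$ to a vertex of $W\setminus V(\Gamma)$ has conditional probability $(a+1)/(an)\ge1/n$.

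Occurrence forbids at least $u-|U|-|V(\Gamma)|$ such edges at each non-root $u\in U^-\setminus U^+$. It forbids at least $n+1-w-|U|-|V(\Gamma)|$ at each non-root $w\in U^+\setminus U^-$. Negative association therefore gives

$$\mathbb P(\sigma\text{ occurs},\ \textstyle\bigcup\Gamma\subseteq\tau)\le p(\sigma)\,e^{|U|^2/n}\,e^{|U||V(\Gamma)|/n}\,\mathbb P(\bigcup\Gamma\subseteq\tau).$$

The extra factor $n^k\ge e^k$ in $p(\sigma)$ accounts for the roots. Multiply by $(e^\lambda-1)^{|\Gamma|}$, sum over $\Gamma$, and apply Lemma 3 with $\xi=e^{|U|/n}$. ∎

**Lemma 7** *For fixed $\eta\in(0,1)$ and large $n$, $\ \sum_\sigma p(\sigma)e^{(1-\eta)K(\sigma)}\le2$.*

**Proof** Consider configurations with $k\ge1$ blocks; note that $k\le2n/M\le n$. Call a nonempty intersection of an in-block and an out-block a *junction*. It is a subtree in which each vertex has at most one larger and at most one smaller neighbour, so it is a chain. If there are $q$ junctions, then $F$ has $|U|-k+q$ edges. Since $F$ is a forest, $q<k$.

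A vertex of a block is *special* if it is the root or lies in a junction, and *ordinary* otherwise. The following data determine the configuration:

1. the type and root of each block;
2. for each junction, its vertex set, its two blocks, the parent of its largest vertex in the in-block, and the parent of its smallest vertex in the out-block (when these parents exist);
3. the ordinary vertices of each block and their parents.

We sum $p(\sigma)e^{(1-\eta/2)K}$ over these data. Set aside the factor $n^{3k}$ and distribute the rest among the vertices. Below, $C$ denotes constants depending only on $\eta$.

Each special vertex has weight at most $C/n$. An ordinary vertex $u$ of an in-block $B$ has weight $n^{-1}e^{-u/n}e^{(1-\eta/2)\beta(\theta_B)}$. By (4), the sum of this weight over all $u$ smaller than the root is at most

$$(1-e^{-\theta_B})\,e^{(1-\eta/2)\beta(\theta_B)}\le\rho:=e^{-\eta\beta(1)/2}<1.$$

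The same bound holds for out-blocks.

Suppose $B$ has $g$ special and $j$ ordinary vertices. The possible sets of ordinary vertices have total weight at most $\rho^j/j!$. The $i$-th ordinary vertex, in order of position from the root, has at most $g+i-1$ possible parents. Hence item 3 contributes at most

$$\sum_{j\ge0}\binom{g+j-1}j\rho^j=(1-\rho)^{-g}$$

for this block. We absorb this factor into the weights of the special vertices, each of which lies in at most two blocks.

The vertex set of one junction then contributes at most $(1+C/n)^n\le e^C$, and its other data contribute at most $n^4$. Item 1 has at most $(2n)^k$ choices. Restoring $n^{3k}$, the sum for $k$ blocks is at most $(Cn^8)^k$. Since $K\ge\beta(1)kM$, the sum in the lemma is at most

$$1+\sum_{k\ge1}\big(Cn^8e^{-\eta\beta(1)M/2}\big)^k=1+o(1).\qquad∎$$

### Time Complexity

We can now state and prove the main result.

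**Theorem 1** *Let $c=-2\log(1-e^{-1/2})$. If $t/\sqrt n\to\infty$ and $t/n^2\to0$, then*

$$\log\mathbb P(S\ge\mu+t)=-(1+o(1))\,I_n(t),\qquad I_n(t)=\min_{0\le s\le t}\Big\{\frac{(t-s)^2}{2en}+c\sqrt s\Big\}.$$

*In particular, for fixed $\delta>0$, the probability that DGM has at least $(e+\delta)n$ valid spans is $\exp(-(c+o(1))\sqrt{\delta n})$.*

**Proof** Write $I=I_n(t)$. Either $t-s$ or $s$ is at least $t/2$, so

$$\min\{t^2/(8en),\,c\sqrt{t/2}\}\le I\le c\sqrt t.\tag{6}$$

Thus $I\to\infty$ and $I=o(n)$. Rescaling $s$ shows that $I_n(\alpha t)\ge\alpha^2I$ for $0\le\alpha\le1$.

*Upper bound.* Put $m_0=\max(M,\lceil4I/\beta(1)\rceil)$, so that $m_0=O(\sqrt t)=o(n)$.

Suppose first that $\sigma(\tau)$ has $|U^-|\ge m_0$. Keep the in-blocks in scanning order until their total size first reaches $m_0$. Removing the root of the last block leaves branches with fewer than $M$ vertices each, by (5). In that block, keep the root and just enough whole branches for the block to have size at least $M$ and the total to be at least $m_0$.

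The resulting configuration covers between $m_0$ and $3m_0$ vertices. It still occurs, because every smaller neighbour of a retained non-root vertex lies in the same branch or in an earlier block. Lemma 6 with $\lambda=0$ and Lemma 7 with $\eta=1/3$ give

$$\mathbb P(|U^-|\ge m_0)\le\sum_{\sigma:\ m_0\le|U|\le3m_0}p(\sigma)e^{K/6}\le2e^{-\beta(1)m_0/2}\le2e^{-2I}.$$

By symmetry, the same bound holds for $U^+$.

It remains to consider $|U|\le2m_0$. The last term in Lemma 5 is then $O(t^{3/4}\log n)=o(t)$. So there is a deterministic $t'=(1-o(1))t$, with $t'\le t$, such that $S\ge\mu+t$ implies $S_W+(K/c)^2\ge\mu_W+t'$. For a fixed configuration $\sigma$, put

$$s=\min\{t',(K/c)^2\},\qquad y=t'-s,\qquad\lambda=\min\{y/(en),\,n^{-1/4}\}.$$

On the event $\{\sigma(\tau)=\sigma,\ S\ge\mu+t\}$, Lemma 5 gives $\Psi_\lambda=e^{\lambda S_W}\ge e^{\lambda(\mu_W+y)}$. This is trivial when $y=0$. Since $en\lambda\le y$, Lemma 6 bounds the probability of the event by

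$$p(\sigma)\exp\big(o(K)-(1-o(1))\lambda y/2\big).\tag{7}$$

We claim that $K+\lambda y/2\ge I_n(t')$. We always have $K\ge c\sqrt s$, so the claim is immediate if $\lambda=y/(en)$. Otherwise $y\ge en^{3/4}$, so $\lambda y/2\ge c\sqrt y$ for large $n$. Then $K+\lambda y/2\ge c\sqrt s+c\sqrt y\ge c\sqrt{t'}\ge I_n(t')$.

For fixed $\eta\in(0,1/2)$ and large $n$, (7) is therefore at most $p(\sigma)e^{(1-\eta)K}e^{-(1-2\eta)I_n(t')}$. Summing by Lemma 7 gives

$$\mathbb P(S\ge\mu+t)\le4e^{-2I}+2e^{-(1-2\eta-o(1))I}.$$

Letting $\eta\to0$ proves the upper bound.

*Lower bound.* Let $s$ attain the minimum defining $I$, and put $y=t-s$. Comparison with the choice $s=t$ gives $y^2/(2en)\le c\sqrt t-c\sqrt s\le c\sqrt y$. Hence $y=O(n^{2/3})$. Put

$$a=\lceil\sqrt s\rceil+11,\qquad y'=\max\{y,\sqrt n\,I^{1/10}\},\qquad h=\lceil n/2\rceil.$$

Then $a=O(I)=o(n)$, the value $y'$ satisfies the hypotheses of Lemma 4, and $y'^2/n=y^2/n+o(I)$.

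Let $H$ be the union of an in-tree and an out-tree with common root $h$, each with $a$ other vertices. Put $W=[n]\setminus V(H)$. Let $A_H$ be the event that $H\subseteq\tau$ and that the two trees have vertex sets exactly $\mathrm{In}(h)$ and $\mathrm{Out}(h)$. These events are disjoint for different $H$.

Given $H\subseteq\tau$, the event $A_H$ says that no edge joins $W$ to a larger vertex of the in-tree or to a smaller vertex of the out-tree. Let $f_v$ be the number of forbidden edges at $v\in W$. Then $f_v\le a+1$, so $n-f_v\ge|W|+1$.

Delete the forbidden edges and contract $H$. With the contracted vertex removed, the Laplacian is $\operatorname{diag}(n-f_v)$ minus the all-ones matrix. The matrix-tree theorem gives

$$\mathbb P(A_H)=n^{2-n}\Big(1-\sum_{v\in W}\frac1{n-f_v}\Big)\prod_{v\in W}(n-f_v)\ge n^{-2a}\prod_{v\in W}\Big(1-\frac{f_v}n\Big).$$

We have $\sum_vf_v^2/n^2\le(a+1)^2/n=o(a)$. Counting forbidden edges by their endpoint in $H$, we obtain

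$$\mathbb P(A_H)\ge e^{-1-o(a)}\prod_{u\in H,\ u<h}\frac{e^{-u/n}}n\prod_{w\in H,\ w>h}\frac{e^{-(n+1-w)/n}}n.$$

Each set of $a$ vertices below $h$ carries $a!$ in-trees rooted at $h$. Summing the first product over in-trees is therefore the same as summing over ordered tuples of distinct vertices. That sum is at least

$$\Big(\sum_{u<h}\frac{e^{-u/n}}n-\frac an\Big)^a=\big(1-e^{-1/2}-o(1)\big)^a.$$

The out-trees give the same bound, so

$$\sum_H\mathbb P(A_H)\ge e^{-ca-o(a)-1}=e^{-c\sqrt s-o(I)}.\tag{8}$$

Given $H\subseteq\tau$, the event $A_H$ is decreasing in the edges between $V(H)$ and $W$. The event $G_H=\{S_W\ge\mu_W+y'\}$ is increasing in the edges inside $W$, and it is independent of $\{H\subseteq\tau\}$. Negative association and Lemma 4 give

$$\mathbb P(A_H\cap G_H)\ge\mathbb P(A_H)\,\mathbb P(G_H)\ge\mathbb P(A_H)\,e^{-y^2/(2en)-o(I)}.$$

On $A_H\cap G_H$, the tree $H$ supplies $(a+1)^2$ chains through $h$. By Lemma 1 and the choice of $a$,

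$$S\ge\mu-6(2a+1)+y'+(a+1)^2\ge\mu+y+s=\mu+t.$$

Summing over $H$ and using (8) proves the lower bound.

Finally, the minimizer satisfies $t-s=O(n^{2/3})$, so $I_n(t)\sim c\sqrt t$ whenever $t/n^{2/3}\to\infty$. Since $\mu=en+O(1)$, the last assertion follows. ∎

## Results and Discussions

### The Two Regimes

The choice $s=0$ is optimal exactly when $\sqrt s\,(2t-s)\le2cen$ for all $s\in[0,t]$. The left side is largest at $s=2t/3$. Hence $I_n(t)=t^2/(2en)$ exactly when

$$t\le\tfrac32(cen)^{2/3}\approx4.43\,n^{2/3}.$$

Up to this point the Gaussian exponent is correct. Beyond it, the optimal exponent is attained by a word near the middle of the sentence that is reached from about $\sqrt s$ words on its left and reaches about $\sqrt s$ words on its right.

A limit on span length only removes spans. Our upper bounds therefore hold for every such limit.

### Non-uniform Trees

**Theorem 2** *There are absolute constants $C,c'>0$ such that, for all $n$ and all $t\ge0$,*

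$$\mathbb P(S\ge\mu+t)\le C\exp\big(-c'\min\{t^2/n,\sqrt t\}\big).\tag{9}$$

*If $\Delta\ge1$ and a distribution $Q$ gives every tree probability at most $e^\Delta n^{2-n}$, then*

$$\mathbb E_QS\le en+O\big(\sqrt{n\Delta}+\Delta^2\big).$$

*Thus DGM has average-case complexity $O(n|T|^2)$ under every such $Q$ when $\Delta=O(\sqrt n)$. If $\Delta/\sqrt n\to\infty$, some such $Q$ has $\mathbb E_QS/n\to\infty$.*

**Proof** Theorem 1 holds along every admissible sequence of pairs $(n,t)$. So there is a constant $A$ such that the tail is at most $e^{-I_n(t)/2}$ whenever $A\sqrt n\le t\le n^2/A$. By (6), this gives (9) in that range. Smaller $t$ and bounded $n$ are absorbed into $C$. Larger $t$ follow by monotonicity and $S\le n^2$, after decreasing $c'$.

Under $Q$, the right side of (9) is multiplied by at most $e^\Delta$. For $t$ above a suitable constant times $\sqrt{n\Delta}+\Delta^2$, this factor uses up at most half of the exponent. Integrating the tail gives the bound on the mean.

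For the converse, take $t=\min\{\Delta^2/16,\,n^{3/2}\}$. Then $I_n(t)\le c\Delta/4<\Delta/2$, so Theorem 1 gives $\mathbb P(S\ge\mu+t)\ge e^{-\Delta}$ for large $n$. Let $Q$ be the uniform distribution conditioned on this event. Then $\mathbb E_QS/n\ge t/n\to\infty$. ∎

### Projective Trees

Projective trees are too rare for Theorem 2 to give a linear bound, so we count their spans directly. A projective dependency tree is a noncrossing tree on the points $0,1,\dots,n$ of a circle in which $0$ is a leaf attached to the root word. Spans involve only the words $1,\dots,n$.

**Theorem 3** *A uniformly random projective dependency tree on $n$ words has $(4+o(1))n$ valid spans on average.*

**Proof** Let $G(z)$ count noncrossing trees, with $z$ marking all vertices but the first. Then $G=1+zG^3$ (Flajolet and Noy 1999). Splitting at the root word shows that projective trees have generating function $P=zG^2$.

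Mark a chain of $j$ words. Under each of its $j-1$ arcs lie two noncrossing trees, one attached at each end, which contribute $G^2$. The remaining points form $j$ noncrossing trees on consecutive stretches of the circle, one attached at each word of the chain. One of them contains the leaf $0$. It is a projective tree with a distinguished word, so it contributes $P'$. This decomposition is reversible, and the total number of valid spans has generating function

$$\sum_{j\ge1}z^jG^{2(j-1)}\,jG^{j-1}P'=\frac{zP'}{(1-zG^3)^2}=\frac{zP'}{(2-G)^2}.$$

The algebraic function $G$ has a unique dominant singularity, of square-root type, at $z=4/27$, where $G=3/2$. Thus $(2-G)^{-2}$ has no pole in the closed disc and tends to $4$ at that point, while $zP'$ has an inverse-square-root singularity there. By singularity analysis (Flajolet and Sedgewick 2009, Chapter VI), the $n$-th coefficient is $(4+o(1))\,n\,[z^n]P$. Dividing by $[z^n]P$ gives the result. ∎

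## Conclusion

We replaced the average-case guarantee for DGM by a tail estimate with an exact exponent, valid for all excesses $\sqrt n\ll t\ll n^2$. It also identifies the largest bound on density under which the average is always linear. We have not determined the exact exponent when $t$ has order $n^2$, where only the upper bound (9) is proved. For projective trees we have found the mean, and the tail remains open.
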